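# How Many Users Does It Take to Fix an Algorithm? Near-Optimal Collectives That Serve Every User of a Low-Rank Recommender

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that truncates small singular values can ignore users with niche tastes. Fedorova, Kitch and Podimata gave a sufficient condition under which mainstream users, by uprating one item, rescue one group of "picky" users who like that item alone. We show that, against the same learner, a single collective can rescue the entire minority, with no pickiness assumption and no loss to anyone.

Suppose the mainstream has rank $k$, there are $m$ users and $n$ items, and the niche catalog is large. Then $k+O(\varepsilon^{-2}\log(mn))$ typical mainstream users can bring every minority user within $\varepsilon$ of her best item, relative to the norm of her ratings. For integer ratings of bounded norm, this gives exactly optimal welfare. The method is an explicit nonnegative rating strategy that makes the learner retain a subspace of the collective's choosing.

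We prove that order $\varepsilon^{-2}\log n$ members are necessary, up to the number of niche items. We also bound the required size for catalogs of any size, for picky minorities, and for overlapping preferences. In large catalogs, the required size is constant for picky minorities, logarithmic for disjoint preferences, and linear for overlapping preferences.

## 1 Introduction

Users of recommendation platforms sometimes organize to interact with content that they believe is suppressed. Collaborative filtering gives them leverage, because the ratings of one person affect the recommendations of another.

Fedorova, Kitch and Podimata [1] introduced a tractable model of this behavior. Their learner keeps the singular values of the reported rating matrix that exceed an exploration limit $\alpha$. Under truthful reporting it discards the preferences of a minority whose tastes are disjoint from the mainstream. Their main theorem ("Improving Recommendations", [1, §3.2]) gives conditions under which a collective can lift one niche item above the limit and obtain a Pareto improvement.

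That theorem helps one group of users, all of whom must like the target item and nothing else. Lifting $q$ items separately would take $q$ new dimensions, and hence at least $q$ members. This leaves two questions.

> **(Q1)** *Reach.* Can one collective serve every minority user, whatever her preferences, without harming the majority?
>
> **(Q2)** *Critical mass.* How many members does this take?

We answer **Q1** affirmatively and give nearly matching bounds for **Q2**.

### 1.1 Our Contributions

**Planting a subspace.** We show that a collective can make the learner retain exactly a chosen subspace of niche ratings, provided that it contains the all-ones vector (Proposition 3.2). The collective only raises ratings, and all estimates for popular items stay unchanged. A random subspace of logarithmic dimension then suffices to identify a nearly best item for every user.

**Informal results: Users.** Let $q$ be the number of niche items, $\kappa$ the smallest top rating of a majority user, and $T=\alpha^2/\kappa^2$. When the minority lies well below the exploration limit, the theorem of [1] needs $\Omega(T)$ members to help one group. Our bounds for helping everyone are below. Here $\ell$ is one logarithmic factor and $d=O(\min\{q,\varepsilon^{-2}\log(mn)\})$.

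| Minority preferences | Guarantee | Members sufficient | Members necessary in the worst case |
|---|---|---|---|
| Picky | optimal welfare | $O(k+T/q)$ | $\Omega(1+T/q)$ |
| Arbitrary, disjoint from the majority's | all within $\varepsilon$, nobody harmed | $O(k+d+\ell dT/q)$ | $\Omega(d+dT/q)$ |
| Overlapping the majority's | optimal welfare | $O(k+q+\ell T)$ | $\Omega(q+T)$ |

The second row omits a term that measures how heavily niche items are co-rated. The third omits a factor that depends on the singular value gap. Both are explicit in the theorems.

The upper bounds hold for every collective that satisfies one scalar condition, which a random subset of a large majority does. In the first two rows, this condition is weaker than the hypothesis of [1]. We also find the exact threshold for the one-item strategy of [1], and recover their theorem from it (Proposition 3.1).

**Informal results: Platform.** The collective raises the learner's rank by only $d$. In the worst case, no linear scoring rule, even one designed by the platform, serves the minority with rank of smaller order.

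### 1.2 Related works

**Algorithmic collective action.** The subject was initiated by Hardt et al. [2]. Baumann and Mendler-Dünner [3] and Karan et al. [4] study it experimentally for recommenders, and Battiloro et al. [5] give statistical guarantees for several collectives. Haddadan et al. [6] study coalitional rank manipulation under a social influence model. Our model and baseline are those of [1], and we know of no stronger guarantee for their learner.

**Steering low-rank learners.** Rastegarpanah et al. [7] proposed adding "antidote" users, whose ratings are optimized numerically, to improve fairness. Wang and Xu [8] found matrix factorization less robust to dense injected profiles than to sparse ones. Li et al. [9] determine how far an adversary with an energy budget can rotate a principal subspace. We need to reach a prescribed subspace by bounded, nonnegative changes to a few existing rows. Liu et al. [10] analyze the unfairness of PCA and give a remedy on the platform's side.

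**Sketching.** It is classical that a random projection approximately preserves large coordinates [11, 12]. Recent work gives dimension bounds for linear decoding [13] and for retrieval [14]. We claim no novelty for these facts, or for the folklore device of placing items on a circle. Our contribution is to make an uncooperative learner apply such a projection exactly. Our main lower bound adapts the Gaussian channel argument of Price and Woodruff [15]. It needs an additional uniform convergence step, since the collective acts after seeing the preferences.

## 2 Model & Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_j$ for the $j$th largest singular value. The vector $\mathbf 1_{\mathcal C}$ is the indicator of a set $\mathcal C$. For $y\in\mathbb R^q$, let $\bar y$ be the mean of its entries and let $y^\circ=y-\bar y\mathbf 1$. Thus $\|y^\circ\|\le\|y\|$.

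### 2.1 Preferences and the learner

True preferences form a matrix $R^\star=(A\ \ B)\in\mathbb R_{\ge0}^{m\times n}$ with no zero row. The $\bar n$ columns of $A$ are the *popular* items and the $q$ columns of $B$ are the *niche* items. Let $k=\operatorname{rank}A$, and let $b_u\in\mathbb R^q$ be row $u$ of $B$.

A user is in the *majority* if one of her top items is popular, and in the *minority* otherwise. There are $\bar m\ge1$ majority users and $p\ge1$ minority users. Let $\kappa$ be the smallest top rating of a majority user.

Preferences are *disjoint* if each row vanishes on $A$ or on $B$. These are the majority-minority matrices of [1]. A niche item is *picky* if the users who rate it positively rate nothing else positively.

**Assumption 2.1 (Singular value gap [1]).** Throughout, $\sigma_1(B)<\alpha<\sigma_k(A)$.

Given reports $\widetilde R$, let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\widetilde R^\top\widetilde R$ with eigenvalue above $\alpha^2$. The learner's estimate is $\widehat R=\widetilde R\Pi$, and its rank is $k^\star=\operatorname{rank}\Pi$.

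User $u$ receives an item $\operatorname{top}(u)$ that maximizes her row of $\widehat R$. Ties go to the column of $\widehat R$ with the largest $\ell_1$ norm, and remaining ties are broken uniformly at random. Social welfare is $\mathrm{SW}=\sum_u r^\star_{u,\operatorname{top}(u)}$. It is *optimal* if every user receives a true top item.

With disjoint preferences and truthful reports, $\widehat R=(A\ \ 0)$. Majority users then receive top items, and minority users receive items of value zero.

We will use the quantities
$$H=B^\top B,\qquad \Gamma=\|H\mathbf 1\|_\infty,\qquad \rho=\frac{\sigma_k(A)^2}{\sigma_k(A)^2-\alpha^2}.$$
Since $\Gamma$ is the largest row sum of $H$, we have $\|H\|\le\Gamma\le\sqrt q\,\alpha^2$.

### 2.2 Users' agency

A *collective* is a nonempty set $\mathcal C$ of majority users. A *strategy* is a matrix $X\in[0,\kappa]^{m\times q}$ whose rows outside $\mathcal C$ are zero. Members report their rows of $X$ as their niche ratings, and all other reports are truthful. Hence
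$$\widetilde R=(A\ \ B_0+X),$$
where $B_0$ is $B$ with the members' rows set to zero. For disjoint preferences $B_0=B$, so members only uprate. The strategy in the main theorem of [1] is $X=\eta\mathbf 1_{\mathcal C}e_{i^\star}^\top$ with $\eta<\kappa$.

Part of any uprating is absorbed into directions that the learner already retains. The following quantity measures that part.

**Definition 2.2 (Absorption).** Let $K=A(A^\top A-\alpha^2I)^{-1}A^\top$. The *absorption* of $\mathcal C$ is
$$\tau(\mathcal C)=\mathbf 1_{\mathcal C}^\top K\mathbf 1_{\mathcal C}/|\mathcal C|.$$

**Lemma 2.3 (Typical collectives have low absorption).** We have $0\preceq K\preceq\rho I$. If $\mathcal C$ is a uniformly random set of $c$ majority users, then $\mathbb E\,\tau(\mathcal C)\le\rho(k+c)/\bar m$.

By Markov's inequality, almost all collectives of size $c$ have $\tau\le1/2$ when $\bar m\gg\rho(k+c)$. All deferred proofs are in the supplementary material.

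Finally, set $\ell=\ln(8q|\mathcal C|)$ and $N=|\mathcal C|-k-1$, and define
$$\mathcal N=\{z\in\mathbb R^m:\ \operatorname{supp}z\subseteq\mathcal C,\ A^\top z=0,\ \mathbf 1_{\mathcal C}^\top z=0\}.$$
This space has dimension at least $N$ and depends only on the members' own ratings.

## 3 When can a collective serve everyone?

Preferences are disjoint in Sections 3.1–3.3.

### 3.1 The exact threshold for one item

Let $i^\star$ be picky and let $\beta=\|Be_{i^\star}\|^2>0$. The main theorem of [1] assumes $0<\eta<\kappa$ and
$$\alpha^2<\min\{\sigma_k(A)^2,\ \eta^2|\mathcal C|+\beta\}-\eta\sqrt{\bar n}\,\|A^\top\mathbf 1_{\mathcal C}\|_\infty.\tag{1}$$

**Proposition 3.1 (Exact threshold).** Let $X=\eta\mathbf 1_{\mathcal C}e_{i^\star}^\top$ with $0<\eta<\kappa$. The learner's rank rises to $k+1$ if and only if
$$\eta^2|\mathcal C|\,(1-\tau(\mathcal C))>\alpha^2-\beta.\tag{2}$$
In that case all majority users and all users who like $i^\star$ receive top items. Moreover, (1) implies (2).

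Condition (2) is strictly weaker than (1). Suppose that there is one popular item and every majority user rates it $1$. Then (1) fails for every $\mathcal C$ and every $\eta<1$. However, $\tau(\mathcal C)=|\mathcal C|/(\bar m-\alpha^2)$, so any fixed size $|\mathcal C|>(\alpha^2-\beta)/\eta^2$ satisfies (2) once $\bar m$ is large.

The proposition also shows that every collective covered by (1) has $\tau(\mathcal C)<1$ and more than $(\alpha^2-\beta)/\kappa^2$ members.

### 3.2 Planting a subspace

Serving many items with few dimensions raises three difficulties. The minority's own ratings rotate any direction the collective adds. Nonnegative ratings couple niche items to popular ones. Finally, an arbitrarily small error can change the recommendation of a nearly indifferent majority user. The next result handles all three without approximation.

**Proposition 3.2 (Exact planting).** Suppose $\tau(\mathcal C)\le1$. Let $V\in\mathbb R^{q\times d}$ have orthonormal columns whose span contains $\mathbf 1$, and let $P=VV^\top$. Let $L$ be a $d\times d$ diagonal matrix with diagonal entries greater than $\alpha$, and put
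$$F=LV^\top-L^{-1}V^\top H(I-P).\tag{3}$$
Let $Q\in\mathbb R^{m\times d}$ have orthonormal columns in $\mathcal N$. Suppose that all entries of $QF$ and $QFP$ have absolute value at most $\eta<\kappa/2$. Then
$$X=\eta\mathbf 1_{\mathcal C}\mathbf 1^\top+QF\tag{4}$$
is a strategy, and it yields $k^\star=k+d$ and $\widehat R=(A\ \ (B+X)P)$. Every majority user receives a top item. Every minority user $u$ receives a niche item that maximizes $(Pb_u)_i$.

The first term of (3) lifts the chosen subspace above the exploration limit, and the second cancels the rotation caused by the minority. The matrix $Q$ divides the work among members in a way that is orthogonal to the popular columns. The offset in (4) makes the ratings nonnegative, and it is harmless because it lies in the planted subspace.

### 3.3 Serving the whole minority

Call a minority user $u$ *$\varepsilon$-served* if
$$r^\star_{u,\operatorname{top}(u)}\ge\max_i r^\star_{u,i}-\varepsilon\|b_u^\circ\|.$$

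**Theorem 3.3 (Serving everyone).** Let preferences be disjoint, let $0<\varepsilon\le1$, and set
$$d=\min\{q,\ 1+\lceil24\varepsilon^{-2}\ln(16pq)\rceil\}.$$
Let $\mathcal C$ be any collective with $\tau(\mathcal C)\le1$ and
$$|\mathcal C|>k+1+\max\Big\{d,\ \frac{200\,\ell\,(d\alpha^2+\Gamma)}{q\kappa^2}\Big\}.\tag{5}$$
Then $\mathcal C$ has a strategy under which every majority user receives a top item and every minority user is $\varepsilon$-served. No user is worse off than under truthful reporting. Algorithm 1 outputs such a strategy with probability at least $1/4$.

> **Algorithm 1 (Planting a random subspace).**
> 1. Draw a uniformly random $U\in\mathbb R^{q\times(d-1)}$ with orthonormal columns orthogonal to $\mathbf 1$. Set $V=(\mathbf 1/\sqrt q\ \ \ U)$.
> 2. Set $L=\operatorname{diag}(2\alpha^2+\Gamma,2\alpha^2,\dots,2\alpha^2)^{1/2}$ and compute $F$ from (3).
> 3. Draw a uniformly random $Q\in\mathbb R^{m\times d}$ with orthonormal columns in $\mathcal N$.
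> 4. Return (4) with $\eta=\sqrt{50\ell(d\alpha^2+\Gamma)/(qN)}$.

If the catalog is large, in the sense that $q\kappa^2\ge\ell(\alpha^2+\Gamma/d)$, then (5) asks for only $k+O(d)$ members.

The total uprating is also small. If $|\mathcal C|\ge2k+2$, then
$$\|X\|_F^2\le4\eta^2q|\mathcal C|\le400\,\ell\,(d\alpha^2+\Gamma).$$
By comparison, giving each niche item its own dimension requires $\|X\|_F^2\ge q(\alpha^2-\|H\|)$, by Lemma 4.1.

For likes, stars or view counts, the approximation can be removed.

**Corollary 3.4 (Optimal welfare).** Suppose in addition that minority ratings are integers and that $\|b_u\|^2\le s$ for all $u$. Then $\Gamma<s\alpha^2$, and Theorem 3.3 with $\varepsilon=s^{-1/2}$ gives optimal welfare. The size required is
$$k+O\Big(s\log(16pq)\Big(1+\frac{\ell\alpha^2}{q\kappa^2}\Big)\Big).$$

*Proof.* Since $\bar b_u>0$, a minority user loses at most $\varepsilon\|b_u^\circ\|<\varepsilon\|b_u\|\le1$. Her loss is an integer, so it is zero. Also $b_{u,i}\le b_{u,i}^2$, so
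$$(H\mathbf 1)_i=\sum_u b_{u,i}\|b_u\|_1\le s\sum_ub_{u,i}^2<s\alpha^2.\qquad\square$$

For the picky users considered in [1], three dimensions suffice and the logarithms disappear.

**Theorem 3.5 (All picky groups at once).** Let preferences be disjoint and let $q\ge3$. Suppose that $\tau(\mathcal C)\le1$ and
$$|\mathcal C|\ge3k+6+\frac{324(\alpha^2+\Gamma)}{q\kappa^2}.$$
Then some strategy gives a top item to every majority user and to every minority user who likes exactly one item. If all minority users are of this kind, then $\Gamma<\alpha^2$ and welfare is optimal.

### 3.4 Overlapping preferences

A collective that can afford $q$ dimensions does not need disjointness.

**Theorem 3.6 (Arbitrary preferences).** Let $R^\star$ be any preference matrix that satisfies Assumption 2.1. Suppose that $\tau(\mathcal C)\le1/2$ and
$$|\mathcal C|>k+1+\max\{q,\ 24\rho\ell\alpha^2/\kappa^2\}.$$
Then some strategy attains optimal welfare. It can be chosen without knowing the niche ratings of nonmembers.

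Assumption 2.1 holds for the popularity gap class and the range of $\alpha$ studied in [1, Appendix H]. That appendix gives conditions for improving welfare through one item.

## 4 How large must a collective be?

Each new dimension costs one member and a fixed amount of squared rating mass.

**Lemma 4.1 (The price of a dimension).** Let $\gamma=\alpha^2-\|H\|$. Every strategy satisfies $\|X\|_F^2\ge(k^\star-k)\gamma$ and
$$|\mathcal C|\ge(k^\star-k)\max\Big\{1,\frac{\gamma}{q\kappa^2}\Big\}.$$

It remains to bound the number of dimensions. The next theorem applies to all strategies, including those that use full knowledge of $R^\star$ and those that harm the majority.

**Theorem 4.2 (Logarithmically many members are necessary).** There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$, let $0<\varepsilon\le1/4$, and set $D=\min\{q,\varepsilon^{-2}\ln q\}$. Take any majority block of rank $k$ and any $\alpha>0$ below its smallest nonzero singular value.

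Then there is a disjoint minority block with $p=q^3$ and $\Gamma\le\alpha^2/2$ such that every strategy that $\varepsilon$-serves at least half of the minority, in expectation over ties, has
$$|\mathcal C|\ge\Big(\frac D{400}-k\Big)\max\Big\{1,\frac{\alpha^2}{2q\kappa^2}\Big\}.$$

On these instances $d=\Theta(D)$. For $k\le D/800$, Theorems 3.3 and 4.2 therefore match up to a factor $O(\ell)$. They match up to an absolute constant when $q\kappa^2\ge\ell\alpha^2$.

The next proposition gives the corresponding bounds for Theorems 3.5 and 3.6.

**Proposition 4.3 (Picky and overlapping preferences).**

(a) Let preferences be disjoint with $k=1$. Every strategy that helps some user and harms none, in expectation over ties, has $|\mathcal C|\ge\max\{1,(\alpha^2-\|H\|)/(q\kappa^2)\}$.

(b) Let $\alpha\ge2$, and let there be one popular item, indexed by $0$. Take $\bar m\ge72\alpha^2$ majority users with ratings $e_0$, and one minority user with ratings $e_i+e_0/2$ for each $i\in[q]$. Suppose that $|\mathcal C|\le\bar m/2$ and that at least half of the minority receive their top items in expectation. Then
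$$|\mathcal C|\ge(q/6-1)\max\{1,\alpha^2/(2q)\}.$$

Part (b) shows that disjointness cannot be dropped from Theorem 3.3. A low-dimensional projection shrinks most niche scores, so a moderate interest in a popular item outweighs them.

## 5 What does the platform gain?

Both platform utilities of [1, §4] benefit from these strategies. Personalization accuracy equals social welfare, so it reaches its maximum whenever welfare is optimal. Engagement is the sum of all reported ratings. Under (4) it rises by exactly $\eta q|\mathcal C|$, because $\mathbf 1_{\mathcal C}^\top Q=0$.

The cost to the platform is $d$ extra dimensions. On the instances of Theorem 4.2, no linear scoring rule of rank at most $D/400$ serves half of the minority, whoever designs it (Claim C.1). In the worst case, the collective thus uses only a constant factor more rank than the platform itself would need.

## 6 Discussion

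**Assumptions and limitations.** Our strategies demand more coordination than a shared uprating of one item. Each member submits real-valued ratings across the niche catalog, and a platform might detect such profiles. Algorithm 1 also needs the $d$ aggregate vectors $HV$, although it needs no individual minority ratings.

The lower bounds are worst-case statements. The instance in Theorem 4.2 has dense real ratings, so it does not show that Corollary 3.4 is tight for integer ratings. We have not shown that the terms involving $k$ and $\Gamma$, or the factors $\ell$ and $\rho$, are necessary.

**Future work.** It would be useful to find the critical mass when each member may rate only a few items, or when $HV$ is known only approximately. Proposition 3.2 does not depend on the collective's intentions, so defenses against harmful planted subspaces also deserve study.

# Supplementary Material

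We use four standard facts.

**(F1)** [11, Lemma 2.2]. Let $P'$ project onto a uniformly random $t$-dimensional subspace of $\mathbb R^r$. For fixed $y$ and $0<\delta\le1/2$, the inequality $\big|\frac rt\|P'y\|^2-\|y\|^2\big|\le\delta\|y\|^2$ fails with probability at most $2e^{-t\delta^2/6}$.

**(F2)** [16, Lemma 2.2]. If $\xi$ is uniform on the unit sphere of $\mathbb R^r$ and $\|a\|\le1$, then $\Pr[|\langle\xi,a\rangle|>t]\le2e^{-rt^2/2}$ for all $t\ge0$.

**(F3)** (Fano's inequality). If $J$ is uniform on $[q]$, any function of $Y$ equals $J$ with probability at most $(I(J;Y)+\ln2)/\ln q$.

**(F4)** (Vapnik–Chervonenkis inequality, [17, Theorem 12.5]). Suppose a class of events picks out at most $\Sigma$ subsets of any $p$ points. Given $p$ independent samples from a common distribution, the probability that some event's empirical frequency differs from its probability by more than $t$ is at most $8\Sigma e^{-pt^2/32}$.

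## A Supplementary material for Section 2

**Proof of Lemma 2.3.** The eigenvalues of $A^\top A$ are zero or exceed $\alpha^2$, so $K$ is well defined. Its nonzero eigenvalues are $\sigma_j(A)^2/(\sigma_j(A)^2-\alpha^2)\in(1,\rho]$ for $j\le k$.

Let $f=c/\bar m$, and let $\mathbf 1_{\rm maj}$ be the indicator of the majority. Two distinct majority users both lie in $\mathcal C$ with probability at most $f^2$, and this probability is the same for all pairs. Hence
$$\mathbb E\,\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top\preceq fI+f^2\mathbf 1_{\rm maj}\mathbf 1_{\rm maj}^\top.$$
It follows that $\mathbb E\,\mathbf 1_{\mathcal C}^\top K\mathbf 1_{\mathcal C}\le f\rho k+f^2\rho\bar m=f\rho(k+c)$. Divide by $c$. $\square$

## B Supplementary material for Section 3

### B.1 Two lemmas

**Lemma B.1 (Decoupling).** Let preferences be disjoint. Let $X=\eta\mathbf 1_{\mathcal C}w^\top+Z$ be a strategy, where the columns of $Z$ lie in $\mathcal N$, and put $M=H+Z^\top Z$. Let $\mathcal W\ni w$ be an $M$-invariant subspace with orthogonal projection $P$, and suppose that $M\preceq\alpha^2I$ on $\mathcal W^\perp$.

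Then $k^\star\le k+\dim\mathcal W$, with equality if and only if
$$M+\eta^2|\mathcal C|(1-\tau(\mathcal C))\,ww^\top\succ\alpha^2I\quad\text{on }\mathcal W.\tag{6}$$
In that case $\widehat R=(A\ \ (B+X)P)$.

*Proof.* We have $A^\top B=0$, $X^\top B=0$, $A^\top Z=0$ and $\mathbf 1_{\mathcal C}^\top Z=0$. Therefore
$$G:=\widetilde R^\top\widetilde R=\begin{pmatrix}A^\top A&\eta A^\top\mathbf 1_{\mathcal C}w^\top\\ \eta w\mathbf 1_{\mathcal C}^\top A&M+\eta^2|\mathcal C|ww^\top\end{pmatrix}.$$
The subspace $\mathcal T=\operatorname{row}(A)\oplus\mathcal W$ is $G$-invariant. On $\mathcal T^\perp=\ker A\oplus\mathcal W^\perp$, the matrix $G$ acts as $0\oplus M\preceq\alpha^2I$. So the range of $\Pi$ lies in $\mathcal T$, and it equals $\mathcal T$ exactly when $G-\alpha^2I\succ0$ on $\mathcal T$.

The block $A^\top A-\alpha^2I$ is positive definite on $\operatorname{row}(A)$. Its Schur complement in $(G-\alpha^2I)|_{\mathcal T}$ is the restriction to $\mathcal W$ of
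$$M-\alpha^2I+\eta^2\big(|\mathcal C|-\mathbf 1_{\mathcal C}^\top K\mathbf 1_{\mathcal C}\big)ww^\top.$$
This gives (6). Projecting the rows of $\widetilde R$ onto $\mathcal T$ gives the formula for $\widehat R$. $\square$

**Lemma B.2 (Spreading).** Let $N\ge d$, and fix at most $2q$ vectors in $\mathbb R^d$. Let $Q$ be a uniformly random isometry from $\mathbb R^d$ into $\mathcal N$. With probability at least $1/2$, each of these vectors $y$ satisfies $\|Qy\|_\infty\le\|y\|\sqrt{2\ell/N}$.

*Proof.* The vector $Qy$ is uniform on the sphere of radius $\|y\|$ in $\mathcal N$. Its $u$th entry is its inner product with the projection of $e_u$ onto $\mathcal N$, and it vanishes for $u\notin\mathcal C$. By (F2), each of the at most $2q|\mathcal C|$ remaining entries violates the bound with probability at most $2e^{-\ell}=1/(4q|\mathcal C|)$. Take a union bound. $\square$

### B.2 Proof of Proposition 3.1

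Pickiness gives $He_{i^\star}=\beta e_{i^\star}$. Apply Lemma B.1 with $Z=0$, $w=e_{i^\star}$ and $\mathcal W=\operatorname{span}(w)$. Condition (6) becomes (2).

When (2) holds, $\widehat R$ agrees with $\widetilde R$ on the popular columns and on column $i^\star$, and is zero elsewhere. Users who like $i^\star$ receive it. Majority users receive top items because $\eta<\kappa$.

Now assume (1), and let $a=\eta\sqrt{\bar n}\|A^\top\mathbf 1_{\mathcal C}\|_\infty\ge\eta\|A^\top\mathbf 1_{\mathcal C}\|$. Then $a<\sigma_k(A)^2-\alpha^2$ and $a<\eta^2|\mathcal C|+\beta-\alpha^2$. Since $A^\top\mathbf 1_{\mathcal C}\in\operatorname{row}(A)$,
$$\eta^2|\mathcal C|\tau(\mathcal C)\le\frac{a^2}{\sigma_k(A)^2-\alpha^2}\le a<\eta^2|\mathcal C|+\beta-\alpha^2.$$
This is (2). $\square$

### B.3 Proof of Proposition 3.2

The entries of $X$ lie in $[0,2\eta]$ and its rows outside $\mathcal C$ vanish, so $X$ is a strategy. Let $Z=QF$, so that $Z^\top Z=F^\top F$, and let $\mathcal W=\operatorname{range}V$.

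Complete the columns of $V$ to an orthonormal basis of $\mathbb R^q$. In this basis,
$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad F=\begin{pmatrix}L&-L^{-1}H_{12}\end{pmatrix}.$$
The off-diagonal blocks of $H$ and $F^\top F$ cancel, giving
$$M=H+F^\top F=\begin{pmatrix}H_{11}+L^2&0\\0&H_{22}+H_{21}L^{-2}H_{12}\end{pmatrix}.$$
Thus $\mathcal W$ is $M$-invariant and $M\succ\alpha^2I$ on $\mathcal W$. As $\tau(\mathcal C)\le1$, condition (6) holds.

Since $\alpha^2I-H\succ0$, taking a Schur complement gives
$$\alpha^2I-H_{22}\succ H_{21}(\alpha^2I-H_{11})^{-1}H_{12}\succeq\alpha^{-2}H_{21}H_{12}\succeq H_{21}L^{-2}H_{12}.$$
Hence $M\preceq\alpha^2I$ on $\mathcal W^\perp$. (If $d=q$, this step is vacuous.) Lemma B.1 now gives the claimed $k^\star$ and $\widehat R$.

Because $P\mathbf 1=\mathbf 1$, we have $XP=\eta\mathbf 1_{\mathcal C}\mathbf 1^\top+QFP$, whose entries are at most $2\eta<\kappa$. A majority user therefore has exact popular scores and niche scores below $\kappa$, so she receives a top item.

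A minority user $u$ has popular scores $0$ and niche scores $Pb_u$. The latter sum to $\mathbf 1^\top b_u>0$, so she receives a niche item that maximizes them. $\square$

### B.4 Proof of Theorem 3.3

We analyze Algorithm 1 through two claims. Put $\Lambda=(d\alpha^2+\Gamma)/q$.

**Claim B.3.** With probability at least $1/2$ over $U$, both of the following hold.

(i) We have $\|U^\top y\|^2\le(2d/q)\|y\|^2$ for every $y\in\{e_i,He_i:i\in[q]\}$.

(ii) For every minority user $u$, every maximizer $i$ of $(Pb_u)_i$ satisfies $b_{u,i}\ge\max_jb_{u,j}-\varepsilon\|b_u^\circ\|$.

*Proof.* If $d=q$, then $P=I$ and both statements are immediate. Suppose $d<q$. Statement (ii) is trivial when $b_u^\circ=0$. For the other minority users, put $a_u=b_u^\circ/\|b_u^\circ\|$.

Apply (F1) in $\mathbf 1^\perp$, with $r=q-1$, $t=d-1$ and $\delta=\varepsilon/2$, to all the vectors $a_u\pm e_i^\circ$, $e_i^\circ$ and $(He_i)^\circ$. There are at most $4pq$ of them. The total failure probability is at most $8pq\,e^{-(d-1)\varepsilon^2/24}\le1/2$. Assume that no failure occurs.

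Statement (i) follows from $U^\top y=U^\top y^\circ$ and $(d-1)/(q-1)\le d/q$.

For (ii), polarization gives
$$\Big|\frac{q-1}{d-1}\langle U^\top a_u,U^\top e_i^\circ\rangle-\langle a_u,e_i^\circ\rangle\Big|\le\frac\delta4\big(\|a_u+e_i^\circ\|^2+\|a_u-e_i^\circ\|^2\big)\le\delta.$$
Now $(Pb_u)_i=\bar b_u+\langle U^\top b_u^\circ,U^\top e_i^\circ\rangle$ and $\langle b_u^\circ,e_i^\circ\rangle=b_{u,i}-\bar b_u$. So for every $i$,
$$\Big|\frac{q-1}{d-1}\big((Pb_u)_i-\bar b_u\big)-(b_{u,i}-\bar b_u)\Big|\le\frac\varepsilon2\|b_u^\circ\|.$$
Applying this to a maximizer of $Pb_u$ and to a maximizer of $b_u$ proves (ii). $\square$

**Claim B.4.** If (i) holds, every column of $F$ and of $FP$ has norm at most $5\sqrt\Lambda$.

*Proof.* We use $\|H\|<\alpha^2$ and $0\le\mathbf 1^\top He_i\le\Gamma$. Separating the first column of $V$ from the others gives
$$\|LV^\top e_i\|^2\le\frac{2\alpha^2+\Gamma}q+2\alpha^2\cdot\frac{2d}q\le6\Lambda,$$
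$$\|L^{-1}V^\top He_i\|^2\le\frac{\Gamma^2}{q(2\alpha^2+\Gamma)}+\frac1{2\alpha^2}\cdot\frac{2d\alpha^4}q\le\Lambda,$$
$$\|L^{-1}V^\top HPe_i\|^2\le\frac{\alpha^2}2\|Pe_i\|^2\le\frac{\alpha^2}2\cdot\frac{1+2d}q\le\frac32\Lambda.$$
The claim follows from $\sqrt6+1+\sqrt{3/2}<5$ and $FP=LV^\top$. $\square$

Condition on a matrix $U$ that satisfies (i) and (ii). By (5), $N>d$, so Lemma B.2 applies to the columns of $F$ and $FP$. With probability at least $1/2$, all entries of $QF$ and $QFP$ have absolute value at most $5\sqrt{2\ell\Lambda/N}=\eta$.

Condition (5) also gives $N>200\ell\Lambda/\kappa^2$, which is $\eta<\kappa/2$. Proposition 3.2 and (ii) now give the stated recommendations. Nobody is worse off, since minority users had value zero under truthful reporting. $\square$

### B.5 Proof of Theorem 3.5

Let $\theta_i=2\pi i/q$, and let row $i$ of $V\in\mathbb R^{q\times3}$ be $q^{-1/2}(1,\sqrt2\cos\theta_i,\sqrt2\sin\theta_i)$. For $q\ge3$ the columns are orthonormal, and
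$$P_{ij}=\frac{1+2\cos(\theta_i-\theta_j)}q.$$
In particular, $i$ is the unique maximizer of $Pe_i$.

Take $L=\lambda I$ with $\lambda=\sqrt{\alpha^2+\Gamma}>\alpha$. Every row of $V$ has norm $\sqrt{3/q}$. The nonnegative matrix $H$ has column sums and spectral norm at most $\Gamma$. So both $\|V^\top He_i\|$ and $\|V^\top HPe_i\|$ are at most $\Gamma\sqrt{3/q}$. Hence all columns of $F$ and $FP$ have norm at most
$$(\lambda+2\Gamma/\lambda)\sqrt{3/q}\le3\lambda\sqrt{3/q}.$$

Choose three disjoint teams in $\mathcal C$, each of size $t=\lfloor|\mathcal C|/3\rfloor$. The size hypothesis gives $t-k-1>108\lambda^2/(q\kappa^2)$.

For each team, consider the polytope of vectors in $\mathcal N$ that are supported on the team and have entries in $[-1,1]$. It is a section of the $t$-dimensional cube by at most $k+1$ independent homogeneous equations. A vertex therefore has at least $t-k-1$ entries equal to $\pm1$. Normalize one vertex per team to obtain the three columns of $Q$.

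These columns have disjoint supports, so they are orthonormal and $\|Qy\|_\infty\le\|y\|/\sqrt{t-k-1}$ for all $y$. Proposition 3.2 thus applies with
$$\eta^2=\frac{27\lambda^2}{q(t-k-1)}<\frac{\kappa^2}4.$$
A user whose ratings are a positive multiple of $e_i$ receives item $i$. If all minority users are of this kind, then $H$ is diagonal and $\Gamma=\|H\|<\alpha^2$. $\square$

### B.6 Proof of Theorem 3.6

Apply Lemma B.2 with $d=q$ to the standard basis. This gives an isometry $Q$ into $\mathcal N$ such that the entries of $Z=\sqrt{3\rho}\,\alpha Q$ have absolute value at most
$$\eta=\sqrt{6\rho\alpha^2\ell/N}<\kappa/2.$$
Play $X=\eta\mathbf 1_{\mathcal C}\mathbf 1^\top+Z$, and write $\widetilde B=B_0+X$.

For a unit vector $y\in\mathbb R^q$, the three vectors $B_0y$, $\eta(\mathbf 1^\top y)\mathbf 1_{\mathcal C}$ and $Zy$ are pairwise orthogonal. Hence
$$\|\widetilde By\|^2\ge\eta^2|\mathcal C|(\mathbf 1^\top y)^2+3\rho\alpha^2.$$
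Since $KZ=0$, $0\preceq K\preceq\rho I$ and $\|B_0\|<\alpha$, we also have
$$(\widetilde By)^\top K\widetilde By\le2\rho\alpha^2+2\tau(\mathcal C)\,\eta^2|\mathcal C|(\mathbf 1^\top y)^2.$$
As $\tau(\mathcal C)\le1/2$, it follows that $\widetilde B^\top(I-K)\widetilde B\succeq\rho\alpha^2I\succ\alpha^2I$.

By the Schur complement criterion, $\widetilde R^\top\widetilde R\succ\alpha^2I$ on $\operatorname{row}(A)\oplus\mathbb R^q$. The matrix $\widetilde R$ vanishes on the orthogonal complement of this space. Therefore $\widehat R=\widetilde R$.

Nonmembers report truthfully, so they receive top items. A member has a popular top item of value at least $\kappa$, and her niche reports are below $\kappa$. She also receives a top item. $\square$

## C Supplementary material for Section 4

### C.1 Proof of Lemma 4.1

Let $j$ be the number of eigenvalues of $X^\top X$ above $\gamma$, and let $\mathcal E$ be the span of the remaining eigenvectors. Then $j\le\operatorname{rank}X\le|\mathcal C|$ and $j\gamma\le\|X\|_F^2\le|\mathcal C|q\kappa^2$.

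The matrices $B_0$ and $X$ have disjoint sets of nonzero rows. So for $v=(y,z)\in\ker A\oplus\mathcal E$,
$$\|\widetilde Rv\|^2=\|B_0z\|^2+\|Xz\|^2\le(\|H\|+\gamma)\|z\|^2\le\alpha^2\|v\|^2.$$
This subspace has codimension $k+j$. The Courant–Fischer theorem gives $k^\star\le k+j$, and both bounds follow. $\square$

### C.2 Proof of Theorem 4.2

For a matrix $S\in\mathbb R^{q\times q}$ and a total order $\pi$ on $[q]$, let $h_{S,\pi}(y)$ be the first index in the order $\pi$ that maximizes $(Sy)_i$.

**Claim C.1.** For $q\ge q_0$, there are $p=q^3$ pairs $(y_u,J_u)\in\mathbb R^q_{\ge0}\times[q]$ with the following properties.

(i) Entry $J_u$ of $y_u$ is at least $1$, all other entries are at most $1/2$, and $\varepsilon\|y_u^\circ\|<1/2$.

(ii) For every $S$ of rank at most $D/400$ and every $\pi$, fewer than $p/2$ indices $u$ satisfy $h_{S,\pi}(y_u)=J_u$.

*Proof.* Set $\nu^2=D/(160q\ln q)$. Then $\nu^2\le1/(160\ln q)$ and $\varepsilon^2\nu^2q\le1/160$. Draw the pairs as independent copies of $(y,J)$, where
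$$y=e_J+\tfrac14\mathbf 1+\nu g,$$
the index $J$ is uniform on $[q]$, and $g$ is an independent standard Gaussian vector.

*Property (i).* By Gaussian tail bounds, all $q^3$ samples satisfy $\|\nu g\|_\infty\le1/4$ and $\|g\|\le2\sqrt q$, except with probability at most $2/q+q^3e^{-q/2}$. Such samples are nonnegative and have entries as in (i). They also satisfy
$$\varepsilon\|y^\circ\|\le\varepsilon+2\varepsilon\nu\sqrt q\le\frac14+\frac2{\sqrt{160}}<\frac12.$$

*One scoring rule.* Fix $\pi$ and a matrix $S$ of rank $r\le D/400$. Let $P_S$ project onto the row space of $S$, so that $h_{S,\pi}(y)$ is a function of $P_Sy$.

Given $J=i$, the vector $P_Sy$ is Gaussian on this space with mean $P_S(e_i+\mathbf 1/4)$ and covariance $\nu^2I$. Mutual information is at most the average relative entropy of these conditional laws from any fixed law. Comparing with the Gaussian of mean $P_S\mathbf 1/4$ and the same covariance gives
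$$I(J;P_Sy)\le\frac1q\sum_{i}\frac{\|P_Se_i\|^2}{2\nu^2}=\frac r{2q\nu^2}\le\frac{\ln q}5.$$
By (F3), $\Pr[h_{S,\pi}(y)=J]\le1/5+\ln2/\ln q\le1/4$ for large $q$.

*All scoring rules.* Given any $p$ pairs, the set $\{u:h_{S,\pi}(y_u)=J_u\}$ is determined by $\pi$ and by the signs of at most $pq$ linear forms in $S$, namely $(Sy_u)_{J_u}-(Sy_u)_i$.

A family of $a$ linear forms in $b$ variables has at most $\sum_{j\le b}2^j\binom aj\le(2a+1)^b$ sign patterns in $\{-,0,+\}^a$. So (F4) applies with $\Sigma=q!\,(2q^4+1)^{q^2}$. Take $t=1/5$. Except with probability $8\Sigma e^{-q^3/800}$, every rule of rank at most $D/400$ is correct on a fraction at most $1/4+1/5<1/2$ of the samples.

Both failure probabilities are independent of $\varepsilon$ and tend to zero as $q\to\infty$. This proves the claim. $\square$

Give minority user $u$ the ratings $b_u=\theta y_u$, where $\theta>0$ is small enough that $\Gamma\le\alpha^2/2$. Then $\|H\|\le\alpha^2/2$, so Assumption 2.1 holds. By (i), user $u$ is $\varepsilon$-served only if she receives item $J_u$.

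Fix any strategy, and let $S$ be the principal submatrix of $\Pi$ indexed by the niche items. Then $\operatorname{rank}S\le k^\star$, and user $u$ has niche scores $\theta Sy_u$.

Sort all items by decreasing column $\ell_1$ norm in $\widehat R$, ordering equal columns uniformly at random. Give each user the first maximizer of her scores in this order. This reproduces each user's distribution of recommendations, and hence the expected number of users who are $\varepsilon$-served.

If that expectation is at least $p/2$, then some order gives item $J_u$ to at least $p/2$ users $u$. Let $\pi$ be the restriction of this order to the niche items. These users satisfy $h_{S,\pi}(y_u)=J_u$, so (ii) implies $k^\star>D/400$. Lemma 4.1, with $\gamma\ge\alpha^2/2$, completes the proof. $\square$

### C.3 Proof of Proposition 4.3

(a) We always have $k^\star\ge1$, since $\|\widetilde R\|\ge\|A\|>\alpha$. Suppose $k^\star=1$. The top singular value of the nonnegative matrix $\widetilde R$ is then simple. By the Perron–Frobenius theorem, $\widehat R=xv^\top$ for nonzero vectors $x,v\ge0$.

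Column norms are proportional to the entries of $v$. Thus every user, including one with $x_u=0$, receives a uniformly random maximizer of $v$. If the majority is unharmed, all these maximizers are popular, and nobody gains. A strategy that helps someone and harms nobody therefore has $k^\star\ge2$. Apply Lemma 4.1.

(b) Here $k=\kappa=\|H\|=1$, and Assumption 2.1 holds. Let $v=(I-\Pi)e_0$. The matrix $\widetilde R(I-\Pi)$ has norm at most $\alpha$, and at least $\bar m/2\ge36\alpha^2$ of its rows equal $v^\top$. Hence $\|v\|\le1/6$.

The minority user with ratings $e_i+e_0/2$ has score $\Pi_{ii}-v_i/2$ for item $i$ and score $(1-v_0)/2-v_i$ for item $0$. If she receives item $i$ with positive probability, then
$$\Pi_{ii}\ge\frac{1-v_0-v_i}2\ge\frac13.$$
This holds for at least $q/2$ indices $i$, so $k^\star=\operatorname{tr}\Pi\ge q/6$. Apply Lemma 4.1 with $\gamma=\alpha^2-1\ge\alpha^2/2$. $\square$
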